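# On the price of learning the basis in assumption-free tests of confidence interval coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wald interval centered at a doubly robust machine learning (DRML) estimator undercovers when the bias is comparable to the standard error. Liu, Mukherjee and Robins proposed to expose this with a second-order U-statistic that estimates the part of the bias lying in the span of $k$ basis functions. The power of their test depends entirely on the basis, and they left open how to choose it.

We determine what basis selection can achieve relative to every other assumption-free test. Suppose the bias is of order $n^{-1/2}$ and some valid test based on $n$ observations can show that it exceeds $\delta$ standard errors. Then the second-order test can show the same for every $\delta'<\delta$, using $O(n)$ basis functions learned from $O(n^{5/4}\log^3 n)$ observations. No smoothness, sparsity or other structure is assumed, under the null or the alternative. The exponent $5/4$ is sharp. If only $o(n)$ basis functions may be learned, the sharp exponent is $3/2$. The proof shows that, to an observer with $n$ observations, any prior on the nuisance error looks like a mixture of Gaussian priors whose means and covariances can be learned.

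Three qualifications apply. The covariate law is known. The power guarantee concerns alternatives at which the fitted nuisance functions are uniformly within a small multiple of $(\log n)^{-1/2}$ of the truth. The selection rule is not claimed to be computationally efficient.

## 1. Introduction and motivation

Confidence intervals for causal effects are now often centered at DRML estimators (Chernozhukov et al., 2018). Their validity rests on the accuracy of black-box fits, which the analyst cannot verify. Liu, Mukherjee and Robins (2020a), hereafter LMR, showed that a skeptic can sometimes refute such an interval without assuming anything about the nuisance functions. The skeptic chooses $k$ functions of the covariates and estimates the part of the bias in their span by a second-order influence function (Robins et al., 2008). If that part is too large, the interval, or the analyst's justification for it, is rejected. LMR call this an assumption-free empirical coverage test (AFECT).

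An AFECT sees nothing outside the chosen span. LMR list the selection of the basis as their first open problem, and their rejoinder calls it the main bottleneck of the approach (Liu, Mukherjee and Robins, 2020b). Kennedy, Balakrishnan and Wasserman (2020) proposed to learn a few basis functions by regressing residuals on covariates in a separate selection sample. Chernozhukov and Shi (2026) develop learned directions for bias correction. Liu, Mukherjee and Robins (2024) extend the tests to an unknown Gram matrix and to other doubly robust functionals, for a given basis.

These works analyze particular bases or particular ways of learning one. The classical optimality theory of quadratic statistics concerns particular classes of alternatives, such as ellipsoids (Donoho and Nussbaum, 1990; Ingster and Suslina, 2003). Neither answers the following question. Suppose the error of a black box has some structure, of any kind, that allows some valid test to prove that the bias is large. Can an AFECT with a well-chosen basis prove it too? If so, how much data does the choice require?

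We answer both questions, up to logarithmic factors. Table 1 gives the answer for biases of order $n^{-1/2}$, the scale at which coverage begins to fail.

**Table 1.** Size of the selection sample needed for an AFECT to match every assumption-free test based on $n$ observations.

| Number of basis functions | Sufficient | Not sufficient |
|---|---|---|
| of order $n$ | $n^{5/4}\log^3 n$ | $o(n^{5/4})$, for any $k=o(n^{3/2})$ |
| one per nuisance function | $n^{3/2}\log^3 n$ | $o(n^{3/2})$, for any $k=o(n)$ |

Thus second-order statistics with learned bases are universal, but at a polynomial cost. At equal sample sizes they can fail where a third-order U-statistic succeeds. This happens even though the covariate law is known and the bias is an exactly quadratic functional. Compressing the residual into a few learned features costs a further factor $n^{1/4}$. The rejoinder cited above noted a related loss for one learner in a Hölder example.

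The upper bounds are the main part of the paper. We put a prior on the nuisance error and construct a summary of the selection sample, given which the posterior satisfies a Poincaré-type inequality. Under that inequality, $n$ observations cannot distinguish the posterior from a Gaussian law with the same mean and leading principal components. A valid test therefore cannot certify more bias than this Gaussian law carries. An AFECT built on the mean and those components finds essentially that amount. A minimax argument then removes the prior.

Several ingredients come from elsewhere.

- Removing correlations by conditioning goes back to Montanari (2008) and Raghavendra and Tan (2012). The upper bound in the second row of Table 1 is close in spirit to their argument.
- Decompositions of a measure into concentrated pieces appear in Austin (2018) and Eldan (2020). Here the piece must also be computable from data.
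- Our potential function is the information bottleneck of Tishby, Pereira and Bialek (1999). Its link to maximal correlation is classical (Ahlswede and Gács, 1976).
- We use information bounds on overfitting (Xu and Raginsky, 2017; Bu, Zou and Veeravalli, 2020), and reverse hypercontractivity as in Liu, van Handel and Verdú (2020).
- The Gaussian comparison is Stein's method with two applications of a Poincaré inequality, in the spirit of Chatterjee (2009).

**Organization of the paper.** Sections 1.1–1.3 define the model and the procedures being compared. Section 2 states the upper bounds, and Section 3 proves that they are sharp. Section 4 states the Gaussian approximation and derives the upper bounds from it. Section 5 lists open problems. The remaining proofs are in the appendices.

### 1.1 Parameters of interest

An observation is $O=(X,W)$. The covariate $X$ is Euclidean, with an arbitrary known law $F$. This is the semisupervised setting. For the expected conditional covariance $\mathbb E[\mathrm{cov}(A,Y\mid X)]$ we take $W=(A,Y)$, with both components binary. For the expected conditional variance $\mathbb E[\mathrm{var}(A\mid X)]$ we take $W=A$ and set $Y=A$. Write $p(X)=\mathbb E[A\mid X]$ and $b(X)=\mathbb E[Y\mid X]$.

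All statements are conditional on the analyst's training sample. It supplies a fitted conditional law $\hat q(w\mid x)$, bounded away from zero, with means $\hat p$ and $\hat b$. For the variance, $\hat q$ is determined by $\hat p$. For the covariance, it also includes a fit of the association between $A$ and $Y$.

Let $P_0$ be the law determined by $F$ and $\hat q$. Every law with covariate marginal $F$ has the form
$$
dP_\theta=(1+\theta)\,dP_0,\qquad \theta\ge-1,\qquad \theta\in\mathcal H:=\{\theta\in L_2(P_0):\mathbb E_0[\theta\mid X]=0\}.
$$
The nuisance errors are
$$
p-\hat p=T_p\theta:=\mathbb E_0[A\theta\mid X],\qquad b-\hat b=T_b\theta:=\mathbb E_0[Y\theta\mid X].
$$
Both $T_p$ and $T_b$ are linear contractions from $\mathcal H$ to $L_2(F)$. The skeptic's target is
$$
\Gamma(\theta)=\|T_b\theta\|\,\|T_p\theta\|.
$$
For the variance, $\Gamma(\theta)=\|p-\hat p\|^2$ is the bias of the DRML estimator. For the covariance it is the Cauchy–Schwarz bias of LMR.

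Write $\mathsf H(t)$ for the hypothesis $\Gamma(\theta)\le t$. If the standard error of the DRML estimator is $(\sigma+o(1))n^{-1/2}$ with $\sigma>0$, then LMR's tolerance of $\delta$ standard errors corresponds to $t=(1+o(1))\delta\sigma n^{-1/2}$.

### 1.2 AFECTs with a selected basis

An *$(N,k)$-rule* is a possibly randomized map from a selection sample of size $N$ to a subspace $S\subset L_2(F)$ of dimension at most $k$. With $\Pi_S$ the orthogonal projection onto $S$, the projected bias is
$$
\Gamma_S(\theta)=\|\Pi_ST_b\theta\|\,\|\Pi_ST_p\theta\|\le\Gamma(\theta).
$$
For the variance, this is LMR's $\mathsf{Bias}_{\theta,k}$.

Let $K_S$ be the kernel of $\Pi_S$. From $N$ further observations compute
$$
\widehat{\mathbb{IF}}^{\,p}_{22}=\frac1{N(N-1)}\sum_{i\ne j}\{A_i-\hat p(X_i)\}K_S(X_i,X_j)\{A_j-\hat p(X_j)\}.
$$
Given $S$, its mean is $t=\|\Pi_ST_p\theta\|^2$. By Hoeffding's formula, its variance is at most
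$$
\sigma_N^2(t):=4t/N+4k/N^2. \tag{1.1}
$$
Let $L_p$ be the least $t\ge0$ with $\widehat{\mathbb{IF}}^{\,p}_{22}\le t+(2/\alpha)^{1/2}\sigma_N(t)$. Define $L_b$ in the same way, and put $\hat L_S=(L_bL_p)^{1/2}$.

By Chebyshev's inequality, $P_\theta\{\hat L_S>\Gamma(\theta)\}\le\alpha$ for every $\theta$ and every rule. The AFECT rejects $\mathsf H(t)$ when $\hat L_S>t$. Using Chebyshev's inequality in place of a normal quantile avoids any condition on the basis.

### 1.3 The competitors

An *assumption-free bound* is any possibly randomized statistic $\hat L$ of $n$ observations such that
$$
P_\theta\{\hat L>\Gamma(\theta)\}\le\alpha\quad\text{for every }\theta. \tag{1.2}
$$
It may use $P_0$, U-statistics of any order, its own sample splitting and unlimited computation. It may be tailored to any class of alternatives. Fix $\varepsilon>0$. The bias that $\hat L$ *certifies* at $\theta$ is
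$$
\ell(\theta)=\sup\{t\ge0:P_\theta(\hat L>t)\ge\alpha+\varepsilon\},\qquad\sup\emptyset=0 .
$$
Tests are a special case. A level-$\alpha$ test $\phi\in\{0,1\}$ of $\mathsf H(t)$ gives the bound $\hat L=t\phi$, and $\ell(\theta)=t$ wherever its power is at least $\alpha+\varepsilon$.

**Notations.** The symbol $\|\cdot\|$ denotes the $L_2$ norm of a function and the Hilbert–Schmidt norm of an operator or tensor. The operator norm is $\|\cdot\|_{\rm op}$. For a vector-valued variable, $\mathrm{var}(Z)=\mathbb E\|Z-\mathbb EZ\|^2$. The symbol $\lesssim$ hides universal constants. Mutual information is $I(\cdot\,;\cdot)$. We use the Donsker–Varadhan inequality
$$
\mathbb E_Q f\le \mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f. \tag{1.3}
$$

## 2. A learned basis matches every assumption-free bound

The following condition restricts only the alternatives at which power is guaranteed. The level of every test is protected over the whole model.

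**Condition L.** For $n\ge3$ and $0<B\le1$, the parameter lies in
$$
\Theta=\{\theta\in\mathcal H:\ \|\theta\|^2\le B,\ \ \|\theta\|_\infty\le(16\sqrt{\log n})^{-1}\}.
$$
We write $r=nB$.

**Remark 2.1.** Condition L limits the size of the error, but not its complexity. For the variance,
$$
\|\theta\|^2=\mathbb E[(p-\hat p)^2/\{\hat p(1-\hat p)\}],
$$
which is comparable to the bias under overlap. The main case is $B\asymp n^{-1/2}$, so that $r\asymp n^{1/2}$. The root mean squared error is then $O(n^{-1/4})$, far below the permitted uniform error.

**Theorem 2.2.** *There is a constant $C$, depending only on $\varepsilon$, with the following property. Let $\hat L$ be any assumption-free bound based on $n$ observations. Let either*

*(i) $N=\lceil Cn\,r^{1/2}\log^3n\rceil$ and $k=\lceil Cr^2\rceil$; or*

*(ii) $N=\lceil Cn\,r\log^3n\rceil$ and $k=2$ ($k=1$ for the variance).*

*Then there is an $(N,k)$-rule such that, for every $\theta\in\Theta$,*
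$$
P_\theta\big\{\Gamma_S(\theta)\ge\ell(\theta)-CBr^{-1/8}\big\}\ge1-Cr^{-1/2}. \tag{2.1}
$$

The constant does not depend on $F$, on the dimension of $X$, on the fits or on $\hat L$. We prove the theorem in Section 4 and Appendix C.

**Corollary 2.3.** *With the rule of Theorem 2.2, inequality (2.1) holds with $\hat L_S$ in place of $\Gamma_S(\theta)$, with constants that also depend on $\alpha$.*

*Proof.* We may assume $r\ge1$. In both cases (1.1) gives $\sigma_N(B)\le C'Br^{-1/2}$. By Chebyshev's inequality, with probability $1-O(r^{-1/2})$,
$$
\widehat{\mathbb{IF}}^{\,p}_{22}\ge\|\Pi_ST_p\theta\|^2-Br^{-1/4}.
$$
Either $L_p\ge B$, or $L_p\ge\widehat{\mathbb{IF}}^{\,p}_{22}-(2/\alpha)^{1/2}\sigma_N(B)$. In both cases
$$
L_p^{1/2}\ge\|\Pi_ST_p\theta\|-O(B^{1/2}r^{-1/8}).
$$
The same holds for $L_b$. Both projected norms are at most $B^{1/2}$, so $\hat L_S\ge\Gamma_S(\theta)-O(Br^{-1/8})$. ∎

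**Remark 2.4.** When $B\asymp n^{-1/2}$, the loss $Br^{-1/8}$ is negligible compared with the standard error. Suppose a valid test has power at least $\alpha+\varepsilon$ against a tolerance of $\delta$ standard errors. Then the AFECT rejects any fixed tolerance $\delta'<\delta$ with probability tending to one. For the variance, coverage is a decreasing function of the bias, so the comparison carries over to LMR's upper confidence bound on coverage.

The rule in Theorem 2.2 depends on $\hat L$. If the skeptic has a prior, one explicit basis competes with all bounds at once.

**Corollary 2.5.** *Consider the variance, a prior on $\Theta$, and $(N,k)$ as in Theorem 2.2. Let $S^*$ be spanned by the $k$ leading eigenfunctions of*
$$
\mathbb E\big[(p-\hat p)\otimes(p-\hat p)\mid\text{selection sample}\big].
$$
*Then, for every assumption-free bound based on $n$ observations,*
$$
\mathbb E\,\Gamma_{S^*}(\theta)\ge\mathbb E\,\ell(\theta)-C'Br^{-1/8},
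$$
*where $C'$ depends only on $\varepsilon$.*

*Proof.* The posterior mean of $\Gamma_S(\theta)$ is the trace of $\Pi_S$ times the displayed operator. Hence $S^*$ maximizes $\mathbb E\,\Gamma_S(\theta)$ among $(N,k)$-rules. Compare it with the rule of Theorem 2.2, and use $\ell(\theta)\le\Gamma(\theta)\le B$. ∎

## 3. The two sample sizes cannot be reduced

It suffices to consider the variance, with $\hat p\equiv1/3$.

**Theorem 3.1.** *Fix $\eta\in(0,1)$. Let $B=B_n$ satisfy $r=nB\to\infty$ and $B\log n\to0$, and put $t=(\eta/147)^2B$. Suppose that either*

*(i) $N=o(nr^{1/2})$ and $k=o(r^3)$; or*

*(ii) $N=o(nr)$ and $k=o(r^2)$.*

*Then there are covariate laws and finite sets $\mathcal A_n\subset\Theta$ with the following two properties.*

*(a) Some test of $\mathsf H(t)$ based on $n$ observations has size tending to zero and power tending to one uniformly on $\mathcal A_n$.*

*(b) For every sequence of $(N,k)$-rules, $\min_{\theta\in\mathcal A_n}P_\theta\{\Gamma_S(\theta)\ge\eta t\}\to0$.*

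**Remark 3.2.** Part (i) covers every basis size at which the U-statistic can resolve the bias. Here $|A-\hat p|\ge1/3$, so for a basis of dimension $k$ the standard error of $\widehat{\mathbb{IF}}^{\,p}_{22}$ is at least of order $\sqrt k/N$. If this is $O(B)$, then $k=O(N^2B^2)=o(r^3)$. Part (i) also includes the case $N=n$.

*Proof of Theorem 3.1.* Write $g=p-\hat p$ and $e=A-\hat p$. Then $|\theta|\le3|g|$. The alternatives below satisfy $|\theta|\le\sqrt B$, so they lie in $\Theta$ for large $n$.

We use two facts. First, under any prior on $\Theta$,
$$
I(\theta;S)\le N\sup_{\theta\in\Theta}\mathrm{KL}(P_\theta\|P_0)\le NB. \tag{3.1}
$$
Second, let $u$ be uniform on $\{\pm1\}^d$, let $\zeta$ be standard normal in $\mathbb R^d$, and let $0\preceq R\preceq \mathrm{Id}/4$. Then
$$
\mathbb Ee^{u^\top Ru}=\mathbb Ee^{\sqrt2\,\zeta^\top R^{1/2}u}\le\mathbb Ee^{\zeta^\top R\zeta}=\det(\mathrm{Id}-2R)^{-1/2}\le e^{2\,\mathrm{tr}R}. \tag{3.2}
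$$

*Part (i).* Choose $d\to\infty$ with $NB+\sqrt k=o(d)$ and $d=o(r^{3/2})$. Let $X=(X_1,X_2)$ be uniform on $\{1,\dots,d\}^2$. For $u,v\in\{\pm1\}^d$ put
$$
g(x)=a_1u(x_1)+a_1v(x_2)+a_2u(x_1)v(x_2),\qquad a_1=\frac{\sqrt{\eta t}}4,\quad a_2=\frac{48\sqrt t}\eta .
$$
This is Tukey's (1949) model of non-additivity. Let $\mathcal A_n$ consist of the cases in which the averages of $u$ and $v$ are at most $d^{-1/4}$ in absolute value.

To prove (a), we use a U-statistic version of Tukey's test. For arbitrary $g$ let $g_j=\mathbb E[g\mid X_j]$ and $\tau(g)=\mathbb E[g\,g_1g_2]$. Since $X_1$ and $X_2$ are independent,
$$
\tau(g)\le\|g\|\|g_1\|\|g_2\|\le\|g\|^3 .
$$
Thus $\tau(g)\le t^{3/2}$ under $\mathsf H(t)$. On $\mathcal A_n$ we have $g_1=a_1u+o(\sqrt t)$ and $g_2=a_1v+o(\sqrt t)$ uniformly. Hence
$$
\tau(g)=a_1^2a_2+o(t^{3/2})=(3+o(1))t^{3/2}.
$$

Let $\hat\tau$ be the U-statistic with kernel
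$$
h(O,O',O'')=d^2\,e\,e'e''\,\mathbb 1\{X_1'=X_1\}\,\mathbb 1\{X_2''=X_2\}.
$$
It is unbiased for $\tau(g)$. The conditional mean of $h$ given any one argument has second moment at most $\|g\|^4$. Given any two arguments the bound is $d\|g\|^2$, and $\mathbb Eh^2\le d^2$. Whenever $\|g\|^2\le B$, Hoeffding's decomposition therefore gives
$$
\mathrm{var}(\hat\tau)\lesssim\frac{B^2}n+\frac{dB}{n^2}+\frac{d^2}{n^3}=B^3\Big(\frac1r+\frac d{r^2}+\frac{d^2}{r^3}\Big)=o(t^3).
$$
The test that rejects when $\hat\tau>2t^{3/2}$ satisfies (a).

To prove (b), draw $u$ and $v$ uniformly and independently. For fixed $S$,
$$
\|\Pi_S(uv)\|^2=d^{-2}(u\otimes v)^\top P(u\otimes v),
$$
where $P$ is a projection of rank at most $k$ on $\mathbb R^{d^2}$. Apply (3.2) in $u$, with
$$
R_v=(\mathrm{Id}\otimes v)^\top P(\mathrm{Id}\otimes v)/(8d)\preceq\mathrm{Id}/8 .
$$
We have $2\,\mathrm{tr}R_v=v^\top R'v$, where $R'$ is the partial trace of $P$ divided by $4d$. Since $R'\preceq\mathrm{Id}/4$, a second application of (3.2) gives
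$$
\mathbb E\exp\{(d/8)\|\Pi_S(uv)\|^2\}\le e^{k/(2d)}.
$$
By (1.3) and (3.1), any $(N,k)$-rule therefore satisfies
$$
\mathbb E\|\Pi_S(uv)\|^2\le8NB/d+4k/d^2\to0 .
$$
It follows that
$$
\|\Pi_Sg\|\le2a_1+a_2\|\Pi_S(uv)\|=\tfrac12\sqrt{\eta t}+o_P(\sqrt t).
$$
The prior probability of $\mathcal A_n$ tends to one, which proves (b).

*Part (ii).* Choose $d$ with $NB+k=o(d)$ and $d=o(r^2)$. Let $X$ be uniform on $\{1,\dots,d\}$, and let $\mathcal A_n$ consist of $g=\sqrt{3t}\,u$ for $u\in\{\pm1\}^d$. Use $n$ observations and all $d$ indicators as the basis. By (1.1), the second-order statistic estimates $\|g\|^2$ with variance $O(t/n+d/n^2)=o(t^2)$. Rejecting above $2t$ gives (a).

For fixed $S$ and uniform $u$, (3.2) gives $\mathbb E\exp\{(d/4)\|\Pi_Su\|^2\}\le e^{k/2}$. Hence any rule has $\mathbb E\|\Pi_Su\|^2\le4NB/d+2k/d\to0$, which gives (b). ∎

## 4. Every prior is close to a learnable mixture of Gaussian priors

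In this section and in Appendices A and B, $X$ takes finitely many values and priors have finite support. Thus $\mathcal H$ is finite-dimensional. No constant depends on these cardinalities. Appendix C removes both restrictions.

### 4.1 Tame posteriors

For a polynomial $f$ from $\mathcal H$ to a Euclidean space, let $D^jf$ be its $j$th derivative.

**Definition 4.1.** A prior $\mu$ is *$M$-tame* if every such $f$ of degree at most $M/2$ satisfies
$$
\mathrm{var}_\mu(f)\le\sum_{j\ge1}\frac1{j!}\Big(\frac{10}M\Big)^j\mathbb E_\mu\|D^jf\|^2+\frac{8G^2}{M^2}, \tag{4.1}
$$
where $G$ is the diameter of $f(\mathrm{supp}\,\mu)$.

The sum in (4.1) bounds the variance of an unbiased estimator of $f(\theta)$ from $M$ observations. For an $f$ fixed in advance, the posterior given $M$ observations thus satisfies (4.1) on average. The difficulty is that we need (4.1) for polynomials that depend on the posterior itself. We obtain it by conditioning on a suitable summary of the data rather than on all of it.

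**Proposition 4.2.** *Let $\pi$ be a prior on $\{\theta\in\mathcal H:\|\theta\|_\infty\le1/4\}$, and let $M\ge4$ be an integer. There is a finite-valued randomized statistic $V$ of at most $32\lceil10\log M\rceil^3M$ observations such that, with probability at least $1-1/M$, the law of $\theta$ given $V$ is $M$-tame.*

The proof is in Appendix A.

### 4.2 Gaussian approximation

**Proposition 4.3.** *Let $M\ge80n$, and let $\mu$ be an $M$-tame prior on $\Theta$ with mean $m$ and covariance operator $\Lambda$. Let $0\preceq\Sigma\preceq\Lambda$ and $\xi\sim N(0,\Sigma)$. There is a function $\tilde\theta\in\mathcal H$ of $\xi$ with*
$$
\|\tilde\theta\|_\infty\le1/2,\qquad\mathbb E\|\tilde\theta-m-\xi\|^2\le n^{-4},
$$
*such that the power function $\beta$ of every test based on $n$ observations satisfies*
$$
|\mathbb E_\mu\beta(\theta)-\mathbb E\beta(\tilde\theta)|\lesssim n\|\Lambda-\Sigma\|+\frac{nr^{1/2}}M+\frac1n,\qquad \mathrm{var}_\mu(\beta)\lesssim\frac nM. \tag{4.2}
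$$

The proof is in Appendix B. The first error term in (4.2) determines the number of basis functions. The second determines the size of the selection sample in Theorem 2.2(i).

### 4.3 The selection rule for a given prior

**Proposition 4.4.** *Suppose (1.2) holds for all $\|\theta\|_\infty\le1/2$, and let $\pi$ be a prior on $\Theta$. For $(N,k)$ as in Theorem 2.2, there is an $(N,k)$-rule satisfying (2.1) with the probability averaged over $\theta\sim\pi$.*

*Proof.* Let $C_1$ be a large constant depending on $\varepsilon$. We may assume that $r$, and hence $n$, exceeds a large constant, since otherwise (2.1) is vacuous. Set
$$
\text{(i) } M=\lceil C_1nr^{1/2}\rceil,\ \ k_0=\lceil C_1^2r^2\rceil;\qquad\qquad\text{(ii) } M=\lceil C_1^2nr\rceil,\ \ k_0=1 .
$$

*The rule.* Compute $V$ from Proposition 4.2, which takes at most $N$ observations. Let $\mu$ be the law of $\theta$ given $V$, with mean $m$ and covariance $\Lambda$. Let $\Pi$ project onto the $k_0-1$ leading eigenvectors of $\Lambda$, or onto all of them if there are fewer. Let $S$ be spanned by the images of $m$ and of these eigenvectors under $T_b$ and $T_p$. Its dimension is at most $2k_0$, and at most $k_0$ for the variance.

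Fix a value of $V$ for which $\mu$ is tame. This excludes probability at most $1/M$. Put $\Sigma=\Pi\Lambda$.

Applying (4.1) to linear functionals gives $\|\Lambda\|_{\rm op}\le12/M$. Also $\mathrm{tr}\,\Lambda\le B$. The eigenvalues of $\Lambda-\Sigma$ are thus at most $\min(B/k_0,12/M)$, and their sum is at most $B$. In both cases,
$$
n\|\Lambda-\Sigma\|+nr^{1/2}/M\lesssim1/C_1. \tag{4.3}
$$
For $T\in\{T_b,T_p\}$ define
$$
s_T^2=\|Tm\|^2+\mathrm{tr}(T\Sigma T^*)\le B .
$$
Let $\kappa=B^{1/2}r^{-1/8}$ and $t=(s_{T_b}+2\kappa)(s_{T_p}+2\kappa)$.

*The competitor certifies at most $t$.* Take $\xi$ and $\tilde\theta$ from Proposition 4.3. The variable $\|T(m+\xi)\|$ has mean at most $s_T$. By the Gaussian Poincaré inequality, its variance is at most $12/M$. Chebyshev's and Markov's inequalities give
$$
\mathbb P\{\Gamma(\tilde\theta)>t\}\le(24/M+n^{-4})/\kappa^2\lesssim r^{-3/4}.
$$
Let $\beta(\theta)=P_\theta(\hat L>t)$. By (1.2), $\mathbb E\beta(\tilde\theta)\le\alpha+O(r^{-3/4})$. By (4.2) and (4.3), $\mathbb E_\mu\beta\le\alpha+\varepsilon/2$ once $C_1$ and $r$ are large.

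Since $\mathrm{var}_\mu(\beta)\lesssim r^{-1/2}$, we have $\beta(\theta)<\alpha+\varepsilon$ outside a set of $\mu$-probability $O(\varepsilon^{-2}r^{-1/2})$. Off that set, $\ell(\theta)\le t$.

*The basis captures nearly $t$.* Write $z=\theta-m$. Because $T(m+\Pi z)\in S$,
$$
\|\Pi_ST\theta\|^2\ge f_T(\theta):=\|T\theta\|^2-\|T(\mathrm{Id}-\Pi)z\|^2 .
$$
The quadratic polynomial $f_T$ has mean $s_T^2$. On the support of $\mu$, its gradient has norm at most $6\sqrt B$. Its Hessian is
$$
2\{\Pi T^*T+(\mathrm{Id}-\Pi)T^*T\Pi\},
$$
which has norm at most $4\sqrt{k_0}$. By (4.1),
$$
\mathrm{var}_\mu(f_T)\lesssim B/M+k_0/M^2\lesssim B^2/r .
$$
Hence $f_T\ge s_T^2-\kappa^2$ outside a set of $\mu$-probability $O(r^{-1/2})$. When this holds for both choices of $T$,
$$
\Gamma_S(\theta)\ge(s_{T_b}-\kappa)_+(s_{T_p}-\kappa)_+\ge t-18\kappa\sqrt B=t-18Br^{-1/8}.
$$
Together with $\ell(\theta)\le t$, this proves the proposition. ∎

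## 5. Concluding remarks

Several problems remain open.

- The rule in Theorem 2.2 comes from a minimax argument, and the rule in Corollary 2.5 requires a posterior. We do not know whether an efficient test can be converted into an efficient selection rule.
- The covariate law is used both in the U-statistic and in the construction of $V$. The exponents may change when it is unknown.
- The uniform bound in Condition L keeps the Gaussian approximation within the model. We do not know whether this bound, or the factor $\log^3n$, is necessary.
- One learned direction per nuisance function costs a factor $r$ in sample size, and a learned second-order kernel costs $r^{1/2}$. The cost for learned kernels of higher order is unknown.

## Appendix A. Proof of Proposition 4.2

For $\rho\in[0,1]$ we have $P_{\rho\theta}=\rho P_\theta+(1-\rho)P_0$. A draw from $P_\theta$ can therefore be turned into a draw from $P_{\rho\theta}$ by replacing it, with probability $1-\rho$, by a draw from the known law $P_0$.

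Let $\mathcal D_\rho$ denote a fresh block of $M$ independent draws from $P_{\rho\theta}$. Given $\theta$, it is independent of all other variables. For a prior $\mu$ and $\lambda\ge0$, define
$$
\omega_{\rho,\lambda}(\mu)=\sup_U\{I(U;\mathcal D_\rho)-\lambda I(U;\theta)\}.
$$
The supremum is over finite-valued $U$ generated from $\theta$ by a Markov kernel. We have $0\le\omega_{\rho,\lambda}(\mu)\le I(\theta;\mathcal D_\rho)\le M$.

Let $V$ be finite-valued, and write $\mu_V$ for the law of $\theta$ given $V$. For each value of $V$ choose a nearly optimal $U$ for $\mu_V$, and apply the chain rule to the pair $(V,U)$. This gives
$$
\mathbb E\,\omega_{\rho,\lambda}(\mu_V)\le\omega_{\rho,\lambda}(\mu)-\{I(V;\mathcal D_\rho)-\lambda I(V;\theta)\}. \tag{A.1}
$$
Conditioning on a nearly optimal $U$ would thus make $\omega$ small. Such a $U$ is generated from $\theta$, however, and we need a statistic of the data.

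### A.1 Replacing side information by data

We use the following reverse hypercontractive inequality (Mossel, Oleszkiewicz and Sen, 2013; see also Liu, van Handel and Verdú, 2020). Let $Q$ be a probability on a finite set and let $s\in(0,1)$. Let $\mathsf T$ be the Markov operator that independently resamples each of $M$ coordinates from $Q$ with probability $s$. Then, for positive $f$,
$$
\mathbb E_{Q^M}\log\mathsf Tf\ge s^{-1}\log\mathbb E_{Q^M}f^s. \tag{A.2}
$$

**Lemma A.1.** *Let $\gamma\in(0,1)$ and $\rho'=(1-\gamma)\rho$. For every finite-valued $U$ and integer $K\ge1$, there is a finite-valued randomized statistic $V$ of $KM$ observations from $P_\theta$ such that*
$$
I(V;\theta)\le I(U;\theta),\qquad I(V;\mathcal D_\rho)\ge I(U;\mathcal D_{\rho'})-\frac2{\gamma K}I(U;\theta).
$$

*Proof.* Turn the observations into $K$ blocks $\mathcal D^{1:K}$ from $P_{\rho'\theta}$. Draw $V$ from the conditional law of $U$ given these blocks. Then $(V,\mathcal D^{1:K})$ has the same law as $(U,\mathcal D^{1:K})$, and $V$ is independent of $\theta$ given the blocks. Therefore
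$$
I(V;\theta)+I(V;\mathcal D^{1:K}\mid\theta)=I(V;\mathcal D^{1:K})=I(U;\mathcal D^{1:K})\le I(U;\theta).
$$
This proves the first claim. The blocks are independent given $\theta$ and enter symmetrically, so it also gives
$$
I(V;\mathcal D^1\mid\theta)\le I(U;\theta)/K. \tag{A.3}
$$

Let $f_u$ be the ratio of the law of $\mathcal D_{\rho'}$ given $U=u$ to its marginal law. It is positive, and
$$
\mathbb E\log f_V(\mathcal D^1)=I(U;\mathcal D_{\rho'}).
$$
Let $\mathsf R$ be the Markov operator that independently replaces each observation by a draw from $P_0$ with probability $\gamma$. It carries $P_{\rho\theta}^M$ to $P_{\rho'\theta}^M$ for every $\theta$. Thus $\mathbb E\,\mathsf Rf_u(\mathcal D_\rho)=1$ for each fixed $u$, and (1.3) gives
$$
I(V;\mathcal D_\rho)\ge\mathbb E\log\mathsf Rf_V(\mathcal D_\rho). \tag{A.4}
$$

Fix $\theta$, and put $Q=P_{\rho'\theta}$ and $s=\gamma/2$. Since $P_0\ge Q/2$, the one-coordinate kernel of $\mathsf R$ can be written as $(1-s)\mathsf R'(o,\cdot)+sQ$. Here $\mathsf R'$ is a Markov kernel that carries $P_{\rho\theta}$ to $Q$. Hence $\mathsf Rf=(\mathsf R')^{\otimes M}\mathsf Tf$. Applying Jensen's inequality, (A.2) and (1.3) in turn,
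$$
\begin{aligned}
\mathbb E[\log\mathsf Rf_V(\mathcal D_\rho)\mid\theta,V]
&\ge\mathbb E_{Q^M}\log\mathsf Tf_V\\
&\ge s^{-1}\log\mathbb E_{Q^M}f_V^s\\
&\ge\mathbb E[\log f_V(\mathcal D^1)\mid\theta,V]-s^{-1}\mathrm{KL}\big(\mathrm{law}(\mathcal D^1\mid\theta,V)\,\|\,Q^M\big).
\end{aligned}
$$
The mean of the last divergence is $I(V;\mathcal D^1\mid\theta)$. Averaging, and using (A.3) and (A.4), proves the second claim. ∎

### A.2 Making the potential small

Let $J=\lceil10\log M\rceil$, $\gamma=1/(2J)$ and $K=32J^2$. For $0\le j\le J$ put
$$
\rho_j=(1-\gamma)^j\ge\tfrac12,\qquad\lambda_j=\frac j{8J},\qquad\omega_j=\omega_{\rho_j,\lambda_j}.
$$
Note that $\lambda_{j+1}-\lambda_j=2/(\gamma K)$.

Given $\mu$ and $j<J$, choose $U$ attaining at least half of $\omega_{j+1}(\mu)$. Lemma A.1 yields a statistic $V'$ with
$$
I(V';\mathcal D_{\rho_j})-\lambda_jI(V';\theta)\ge I(U;\mathcal D_{\rho_{j+1}})-\lambda_{j+1}I(U;\theta)\ge\tfrac12\omega_{j+1}(\mu).
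$$
By (A.1),
$$
\mathbb E\,\omega_j(\mu_{V'})\le\omega_j(\mu)-\tfrac12\omega_{j+1}(\mu). \tag{A.5}
$$

Start with a constant $V$ and $j=0$, and repeat the following step $J$ times.

- If $\mathbb E\,\omega_{j+1}(\pi_V)\le\frac23\mathbb E\,\omega_j(\pi_V)$, increase $j$ by one.
- Otherwise, take $KM$ new observations, construct $V'$ for $\mu=\pi_V$, and replace $V$ by $(V,V')$.

In either case $\mathbb E\,\omega_j(\pi_V)$ is multiplied by at most $2/3$. In the second case this follows from (A.5). We use at most $32J^3M$ observations and end with a deterministic $\rho\ge1/2$ such that
$$
\mathbb E\,\omega_{\rho,1/8}(\pi_V)\le(2/3)^JM\le M^{-3}.
$$
By Markov's inequality, $\omega_{\rho,1/8}(\pi_V)\le M^{-2}$ with probability at least $1-1/M$.

### A.3 A small potential implies tameness

Suppose $\omega_{\rho,1/8}(\mu)\le M^{-2}$, and write $\mathcal D=\mathcal D_\rho$. Then
$$
I(U;\mathcal D)\le\tfrac18I(U;\theta)+M^{-2}. \tag{A.6}
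$$
This extends to Euclidean $U$. Indeed, $I(U;\mathcal D)$ is a supremum over finite quantizations of $U$, and quantization cannot increase $I(U;\theta)$.

Let $h(\mathcal D)$ be an unbiased estimator of $f(\theta)$. Put $g=f-\mathbb E_\mu f$ and $\bar g=\mathbb E[g\mid\mathcal D]$. We may assume $G>0$. Take $U=g/G+\zeta$, with $\zeta$ an independent standard normal vector. Then
$$
I(U;\theta)\le\mathbb E\|g\|^2/(2G^2).
$$
By Hoeffding's lemma, $\mathbb E\exp(\langle a,U\rangle-\|a\|^2)\le1$ for each fixed $a$. Applying (1.3) with $a=\bar g/(2G)$ gives
$$
I(U;\mathcal D)\ge\mathbb E\|\bar g\|^2/(4G^2).
$$
By (A.6), $\mathbb E\|\bar g\|^2\le\frac14\mathbb E\|g\|^2+4G^2/M^2$. On the other hand,
$$
\mathbb E\|g\|^2=\mathbb E\langle\bar g,h-\mathbb Eh\rangle\le\mathbb E\|\bar g\|^2+\tfrac14\big\{\mathbb E\|g\|^2+\mathbb E\,\mathrm{var}(h\mid\theta)\big\}.
$$
Combining the last two bounds,
$$
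\mathrm{var}_\mu(f)\le\tfrac12\mathbb E\,\mathrm{var}(h\mid\theta)+8G^2/M^2. \tag{A.7}
$$

It remains to construct $h$. For the observations $O_1,\dots,O_M$ in $\mathcal D$, define $Z_i\in\mathcal H$ by $\langle Z_i,v\rangle=v(O_i)/\rho$ for all $v\in\mathcal H$. Given $\theta$, the $Z_i$ are independent, with mean $\theta$ and covariance at most $5\,\mathrm{Id}$. For $a\in\mathcal H$ put
$$
h=\sum_{j\ge0}\frac1{j!}\binom Mj^{-1}\sum_{i_1<\dots<i_j}D^jf(a)[Z_{i_1}-a,\dots,Z_{i_j}-a].
$$
This expression is symmetric, is affine in each $Z_i$, and equals $f(z)$ when all $Z_i=z$. By polarization these properties determine it, so it does not depend on $a$.

Taking $a=\theta$ shows that $h$ is unbiased and that its terms are orthogonal. Since $M(M-1)\cdots(M-j+1)\ge(M/2)^j$ for $j\le M/2$,
$$
\mathrm{var}(h\mid\theta)\le\sum_{j\ge1}\frac{5^j}{(j!)^2}\binom Mj^{-1}\|D^jf(\theta)\|^2\le\sum_{j\ge1}\frac1{j!}\Big(\frac{10}M\Big)^j\|D^jf(\theta)\|^2 .
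$$
Substituting in (A.7) gives (4.1). ∎

## Appendix B. Proof of Proposition 4.3

*Derivatives of a power function.* For a test $\phi$ with values in $[0,1]$, the formula
$$
\beta(\theta)=\mathbb E_0\Big[\phi\prod_{i\le n}\{1+\theta(O_i)\}\Big]
$$
defines a polynomial of degree at most $n$ on all of $\mathcal H$. Let $\|\theta\|_\infty\le1/2$, and let $v\in\mathcal H^{\otimes j}$ be symmetric. Then
$$
\langle D^j\beta(\theta),v\rangle=\mathbb E_\theta\bigg[\phi\cdot j!\sum_{i_1<\dots<i_j}\frac{v(O_{i_1},\dots,O_{i_j})}{\prod_l\{1+\theta(O_{i_l})\}}\bigg].
$$
Each summand has conditional mean zero in each of its arguments, and second moment at most $2^j\|v\|^2$. The summands are therefore orthogonal, and the Cauchy–Schwarz inequality gives $\|D^j\beta(\theta)\|^2\le j!(2n)^j$.

Let $\mathcal N$ be the convex set of points of $\mathcal H$ within $L_2$ distance $n^{-1/2}$ of $\{\theta\in\mathcal H:\|\theta\|_\infty\le1/2\}$. Taylor's formula and $(j+l)!\le2^{j+l}j!\,l!$ give, on $\mathcal N$,
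$$
\|D^j\beta\|\le\sum_{l\ge0}\frac{\{(j+l)!(2n)^{j+l}\}^{1/2}}{l!\,n^{l/2}}\lesssim\{j!(4n)^j\}^{1/2}. \tag{B.1}
$$
Since $M\ge80n$, substituting (B.1) in (4.1) gives $\mathrm{var}_\mu(\beta)\lesssim n/M$.

*Truncation.* Let $\xi^\circ$ be the point of $\{v\in\mathcal H:\|v\|_\infty\le1/4\}$ nearest to $\xi$. Put $\Delta=\|\xi-\xi^\circ\|$ and $\tilde\theta=m+\xi^\circ$. Then $\|\tilde\theta\|_\infty\le1/2$.

Because $\Sigma\preceq\Lambda$, Condition L implies that each $\xi(x,w)$ has variance at most $(256\log n)^{-1}$. Thus, for each $x$,
$$
\mathbb P\{\max_w|\xi(x,w)|>1/4\}\le8n^{-8}.
$$
Setting $\xi(x,\cdot)$ to zero wherever this event occurs gives a competitor for $\xi^\circ$. By the Cauchy–Schwarz inequality,
$$
\mathbb E\Delta^2\le\sqrt3\,(256\log n)^{-1}(8n^{-8})^{1/2}\le n^{-4}.
$$

Define the cutoff $\chi(\xi)=\min\{1,(2-2\sqrt n\,\Delta)_+\}$. It is $2\sqrt n$-Lipschitz and vanishes when $\Delta\ge n^{-1/2}$. Outside an event of probability at most $4n^{-3}$, it equals one and has zero gradient.

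*Interpolation.* Let $\theta\sim\mu$ be independent of $\xi$, and write $z=\theta-m$. For $0\le t\le\pi/2$ put
$$
\theta_t=m+z\cos t+\xi\sin t,\qquad\Phi(t)=\mathbb E[\chi(\xi)\beta(\theta_t)].
$$
The point $m+z\cos t$ lies in the convex hull of the support of $\mu$. Hence $\theta_t\in\mathcal N$ whenever $\Delta\le n^{-1/2}$. By (B.1) and the bound on $\mathbb E\Delta^2$,
$$
|\Phi(0)-\mathbb E_\mu\beta|+|\Phi(\pi/2)-\mathbb E\beta(\tilde\theta)|\lesssim1/n. \tag{B.2}
$$
Moreover,
$$
\Phi'(t)=-\sin t\;\mathbb E[\chi\langle\nabla\beta(\theta_t),z\rangle]+\cos t\;\mathbb E[\chi\langle\nabla\beta(\theta_t),\xi\rangle]. \tag{B.3}
$$
Gaussian integration by parts gives
$$
\mathbb E[\chi\langle\nabla\beta(\theta_t),\xi\rangle]=\sin t\;\mathbb E[\chi\langle D^2\beta(\theta_t),\Sigma\rangle]+\mathbb E\langle\nabla\beta(\theta_t),\Sigma\nabla\chi\rangle. \tag{B.4}
$$
Since $\|\Sigma\|_{\rm op}\le1$, the last term is $O(n^{-2})$.

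*Approximate integration by parts under $\mu$.* Fix $t$ and $\xi$ with $\chi(\xi)>0$. Regard $f(\theta)=\nabla\beta(\theta_t)$ as a polynomial in $\theta$, and let
$$
R=\mathbb E_\mu Df=\cos t\;\mathbb E_\mu D^2\beta(\theta_t).
$$
By (B.1), $\|D^jf\|^2\lesssim(j+1)!(4n)^{j+1}$ on the support of $\mu$.

We apply (4.1) twice, each time with $G\lesssim n$. Applied to $Df$, it gives
$$
\mathbb E_\mu\|Df-R\|^2\lesssim\sum_{j\ge1}\Big(\frac{10}M\Big)^j\frac{(j+2)!}{j!}(4n)^{j+2}+\frac{n^2}{M^2}\lesssim\frac{n^3}M .
$$
Applied to $f(\theta)-R\theta$, it then gives
$$
\mathrm{var}_\mu(f-R\theta)\lesssim\frac1M\cdot\frac{n^3}M+\sum_{j\ge2}\Big(\frac{10}M\Big)^j\frac{(j+1)!}{j!}(4n)^{j+1}+\frac{n^2}{M^2}\lesssim\frac{n^3}{M^2}.
$$
Now $\mathbb E_\mu z=0$ and $\mathbb E_\mu\|z\|^2\le B$. The Cauchy–Schwarz inequality therefore yields
$$
\mathbb E_\mu\langle\nabla\beta(\theta_t),z\rangle=\cos t\;\mathbb E_\mu\langle D^2\beta(\theta_t),\Lambda\rangle+O(nr^{1/2}/M). \tag{B.5}
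$$

Substituting (B.4) and (B.5) in (B.3),
$$
\Phi'(t)=\sin t\cos t\;\mathbb E[\chi\langle D^2\beta(\theta_t),\Sigma-\Lambda\rangle]+O(nr^{1/2}/M+n^{-2}).
$$
By (B.1), the first term is $O(n\|\Lambda-\Sigma\|)$. Integrating over $t$ and using (B.2) proves (4.2). ∎

## Appendix C. Completion of the proof of Theorem 2.2

*Discretizing the bound.* Truncate $\hat L$ to $[0,B]$ and round it down to a multiple of $Br^{-1/8}$. This preserves (1.2). Since $\Gamma\le B$ on $\Theta$, it lowers $\ell$ there by at most $Br^{-1/8}$. We may thus assume that $\hat L$ takes finitely many values.

*Discretizing the covariate.* Take a finite partition of the covariate space on whose cells each $\hat q(w\mid\cdot)$ varies by a factor of at most two. Average the output probabilities of $\hat L$ under $P_0^n$, conditionally on the cells and responses of the $n$ observations. This defines a randomized statistic $\hat L'$.

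By martingale convergence, we can refine the partition until the two vectors of output probabilities are within $2^{-n}\varepsilon/8$ in $L_1(P_0^n)$. Whenever $\|\theta\|_\infty\le1$, the laws of $\hat L$ and $\hat L'$ under $P_\theta$ then differ by at most $\varepsilon/8$ in total variation.

Consider the finite model for the pair (cell, $W$), whose fit $\hat q'$ is the cell average of $\hat q$. It is related to the original model in two ways.

- A parameter $\theta\in\Theta$ induces $\theta'=\mathbb E_0[\theta\mid\text{cell},W]$, which satisfies Condition L. If $S$ consists of functions constant on cells, then $\Gamma_S(\theta)=\Gamma_S(\theta')$.
- A parameter $\theta'$ of the finite model with $\|\theta'\|_\infty\le1/2$ is induced by $\theta=\theta'\hat q'/\hat q\in\mathcal H$. This $\theta$ has $\|\theta\|_\infty\le1$ and the same value of $\Gamma$.

By the second fact, $\hat L'$ meets the hypothesis of Proposition 4.4 at level $\alpha'=\alpha+\varepsilon/8$. Let $\ell'$ be the bias it certifies, defined with $(\alpha',\varepsilon/2)$ in place of $(\alpha,\varepsilon)$.

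*Removing the prior.* In the finite model, $\Theta$ is compact. Choose a finite subset $\Theta_0$ such that every $\theta'\in\Theta$ has a neighbor $\theta_0\in\Theta_0$ with two properties. First, $\|\theta'-\theta_0\|\le B^{1/2}r^{-1/8}$. Second, the laws of $\max(N,n)$ observations under $\theta'$ and $\theta_0$ are within $\min(\varepsilon/8,r^{-1/2})$ in total variation.

If $\theta$ induces $\theta'$, then $P_{\theta_0}(\hat L'>t)\ge P_\theta(\hat L>t)-\varepsilon/4$ for every $t$. Consequently, for every $S$ in the finite model,
$$
\ell(\theta)\le\ell'(\theta_0),\qquad|\Gamma_S(\theta)-\Gamma_S(\theta_0)|\le2Br^{-1/8}. \tag{C.1}
$$

Associate with each rule the vector of failure probabilities
$$
\big(P_{\theta_0}\{\Gamma_S(\theta_0)<\ell'(\theta_0)-CBr^{-1/8}\}\big)_{\theta_0\in\Theta_0}.
$$
These vectors form a convex set, because rules may be randomized. By Proposition 4.4, for every probability vector on $\Theta_0$ some member of the set has weighted average at most $Cr^{-1/2}$. By the separating hyperplane theorem, some member has all coordinates at most $2Cr^{-1/2}$.

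By (C.1) and the choice of $\Theta_0$, the corresponding rule satisfies (2.1) throughout the original $\Theta$, after increasing $C$. ∎
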